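# A Short Proof for Learning with Multiple Similarity Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Similarity functions can be turned into features by comparing each example with a few randomly chosen "landmarks". Balcan and Blum [2] and Balcan, Blum and Srebro [3] gave conditions under which these features admit a large-margin linear separator, even when the similarity function is not a kernel. The main theorem of the note [4] shows that it suffices for an unknown *convex combination* of $n$ given functions to meet such a condition, and that neither the margin nor the number of landmarks depends on $n$. Its proof reduces to the case $n=1$, which is then handled by two separate concentration bounds. Here we give a direct proof that computes the expectation of a single exponential loss. The proof (a) needs no tail bound other than Markov's inequality, (b) never estimates how many of the landmarks are useful, and (c) attains the sample size stated in [4], which is slightly smaller than the one the argument there provides. We first recall the definitions and the earlier argument, then give the new proof, and close with two questions.

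## 2 Good Similarity Functions

A learning problem is a distribution $P$ over pairs $(x,\ell)\in X\times\{-1,1\}$, and a similarity function is any measurable map $K:X\times X\to[-1,1]$. Logarithms are natural, and $\gamma,\tau>0$ throughout.

Informally, $K$ is good if a vote among certain "representative" points, weighted by similarity, gives most examples their correct label with room to spare. The learner does not know which points are representative.

**Definition 1 ([3, 4])** *A similarity function $K$ is **$(\epsilon,\gamma,\tau)$-good** for $P$ if there is a possibly randomized indicator $R(x')\in\{0,1\}$ with the following properties.*

1. *The set $G$ of examples $(x,\ell)$ for which*
$$\mathbf E_{(x',\ell')\sim P,\,R}\big[\ell\ell' K(x,x')\mid R(x')=1\big]\ge\gamma \tag{1}$$
*has $P(G)\ge 1-\epsilon$.*
2. $\Pr[R(x')=1]\ge\tau$.

We measure the quality of a linear separator as follows.

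**Definition 2** *Let $\phi:X\to[-1,1]^N$. A nonzero $w\in\mathbb R^N$ has **error at most $\epsilon'$ at $L_1$ margin $\theta$** if*
$$\Pr_{(x,\ell)\sim P}\big[\ell\langle w,\phi(x)\rangle<\theta\|w\|_1\big]\le\epsilon'.$$

Since $\|\phi(x)\|_\infty\le1$, dividing by this norm can only increase a positive margin. Such a $w$ therefore also has error at most $\epsilon'$ at $L_1,L_\infty$ margin $\theta$.

For one good similarity function, Theorem 1 of [4], which comes from [3], shows that
$$d_0=\frac2\tau\Big(1+\frac8{\gamma^2}\Big)\log\frac2\delta \tag{2}$$
landmarks give, with probability at least $1-\delta$, a separator of error at most $\epsilon+\delta$ at $L_1$ margin $\gamma/2$. The argument first uses a binomial tail bound to ensure that many landmarks are representative. It conditions on this event and applies Hoeffding's inequality to the vote on each fixed example. It then passes to most examples by Markov's inequality and adds the two failure probabilities. For $n$ functions, a further step transfers the separator to a larger feature space. This is the simplest earlier proof we know. Kar and Jain use the same Hoeffding and Markov steps for a related definition [7], and follow [3] in their extension to sparse regression [8].

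## 3 Learning with Multiple Similarity Functions

We now prove the main theorem of [4] (Theorem 4 there), using none of the results just described.

**Theorem 1** *Let $K_1,\dots,K_n$ be similarity functions having a convex combination that is $(\epsilon,\gamma,\tau)$-good for $P$. Let $\delta>0$, and let $S=(x'_1,\dots,x'_d)$ consist of*
$$d\ \ge\ \frac{16\log(1/\delta)}{\tau\gamma^2}$$
*independent unlabeled draws from $P$. Define $\phi^S:X\to[-1,1]^{nd}$ by $\phi^S_{ij}(x)=K_j(x,x'_i)$. Then, with probability at least $1-\delta$ over $S$, some separator for $\phi^S$ has error at most $\epsilon+\delta$ at $L_1$ margin $\gamma/2$.*

The earlier argument has to count representative landmarks because their number is the denominator of the margin. We clear that denominator instead. The margin condition then says that a sum of $d$ independent terms is positive, and a landmark that is not representative contributes zero to the sum.

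**Proof:** Assume $\epsilon+\delta<1$, since otherwise there is nothing to prove. Let $K=\sum_j\alpha_jK_j$ be the good combination, with $R$ and $G$ as in Definition 1, and put $t=\gamma/2$. For the analysis, draw each landmark together with its label $\ell'_i$ and its indicator $R_i$, so that the triples $(x'_i,\ell'_i,R_i)$ are i.i.d.

Take $w_{ij}=R_i\ell'_i\alpha_j$, so that $\|w\|_1=\sum_iR_i$. For an example $(x,\ell)$, write $Y_i=\ell\ell'_iK(x,x'_i)\in[-1,1]$ and define the loss
$$L(x,\ell)\;=\;\exp\Big(t^2\|w\|_1-t\,\ell\langle w,\phi^S(x)\rangle\Big)\;=\;\prod_{i=1}^d e^{R_i(t^2-tY_i)} .$$

Fix $(x,\ell)\in G$. For $y\in[-1,1]$ we have $e^{-ty}\le\cosh t-y\sinh t$, because the left side is convex and the two sides agree at $y=\pm1$. By (1), $\mathbf E[Y_i\mid R_i=1]\ge2t$. Hence
$$\mathbf E\big[e^{t^2-tY_i}\mid R_i=1\big]\;\le\;e^{t^2}(\cosh t-2t\sinh t)\;\le\;1-t^2/2. \tag{3}$$
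The last step holds because the middle expression equals $1$ at $t=0$ and has derivative $-(1+4t^2)e^{t^2}\sinh t\le-t$ for all $t\ge0$.

The $i$th factor of $L$ equals $1$ when $R_i=0$, so its mean is at most $1-\Pr[R_i=1]\,t^2/2$. The factors are independent, and therefore
$$\mathbf E\,L(x,\ell)\;\le\;(1-\tau t^2/2)^d\;\le\;e^{-d\tau\gamma^2/8}\;\le\;\delta^2. \tag{4}$$

Let $B$ be the $P$-mass of the examples in $G$ with $L\ge1$. Since $B\le\int_GL\,dP$, integrating (4) over $G$ gives $\mathbf E B\le\delta^2$. By Markov's inequality, $B\le\delta$ with probability at least $1-\delta$. In that case, all examples outside a set of mass at most $\epsilon+\delta$ have $L<1$, that is,
$$\ell\langle w,\phi^S(x)\rangle>\frac\gamma2\,\|w\|_1 .$$
This strict inequality also shows that $w\ne0$. The existence of such a $w$ is a property of the unlabeled sample $S$ alone, so the theorem follows. ∎

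Since $d_0>16\log(1/\delta)/(\tau\gamma^2)$, the case $n=1$ implies the single-function theorem recalled in Section 2. The same comparison shows a small mismatch in [4]: Theorem 4 there is stated for $16\log(1/\delta)/(\tau\gamma^2)$ landmarks, but is deduced from a theorem that asks for $d_0$. The proof above confirms the stated value. The two-stage argument has no room to do so. To make Hoeffding's bound $e^{-m\gamma^2/8}$ as small as $\delta^2$, it needs $m\ge16\log(1/\delta)/\gamma^2$ representative landmarks. At the stated sample size, with $\Pr[R(x')=1]=\tau$, this is already their *expected* number.

The ingredients of the proof are standard. The separator, up to scaling, and the final use of Markov's inequality are those of [3, 4]. The exponential moment method is that of Chernoff [5] and Hoeffding [6], and bounding the exponential by its chord is the first step of Hoeffding's proof. The loss $L$ has the form used by Schapire, Freund, Bartlett and Lee [9] to bound the margin error of boosting. Clearing the denominator of a conditional average is familiar from risk control, for example in [1]. Our contribution is to apply this loss to all $d$ landmarks at once, so that the single estimate (3) replaces both concentration bounds and the union bound between them.

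## 4 Open Questions and Discussion

The sample size enters the proof only in the last inequality of (4), so accuracy and confidence can be chosen separately. With $d\ge 8\log(1/(\eta\delta))/(\tau\gamma^2)$ landmarks we get $\mathbf EB\le\eta\delta$, and hence error at most $\epsilon+\eta$ with probability at least $1-\delta$.

There is little to gain by sharpening (3) for small $\gamma$. If $Y_i$ takes the values $\pm1$ with conditional mean $2t$, the left side of (3) is $1-t^2/2-O(t^4)$. However, our separator gives all representative landmarks the same weight, whereas the theorem allows weights that depend on $S$ and $P$ in any way. Can a better choice of weights lower the constant $16$?

Finally, like the proof in [4], ours uses the good convex combination without finding it. It therefore does not address the question raised there: can an algorithm with comparable guarantees also output an approximately good combination?
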